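# Stalling of the Local Min-Orthogonal Algorithm: A Sharp Bound for the Cubic Dirichlet Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the local min-orthogonal algorithm guarantees when its $L$-$\perp$ selection is not assumed to be continuous. The setting is the cubic Dirichlet problem on any bounded Lipschitz domain of dimension at most three, with any support $L\neq\{0\}$ spanned by finitely many solutions. Selected points are kept a fixed distance from $L$ whenever possible. Let $\lambda$ be the stepsize parameter, and let $r(u)$ be the smaller of the gradient norm and the distance to $L$. Every run eventually satisfies $r\le C\max\{1,\lambda^{-1/2}\}$. Our main result is a matching lower bound. For each small $\lambda$ there is an open set of directions, each with a nondegenerate peak, such that a run started at that peak converges to a point with $r\ge c\lambda^{-1/2}$, however the later points are selected. Thus the algorithm can stall far from any solution, and its worst case deteriorates as the steps are shortened. With nearest-point selection and small $\lambda$, it also stalls from an open set of directions that have only one admissible initial point.

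**Keywords.** Multiple saddle points, Min-orthogonal algorithm, Local minimax algorithm, Nonconvergence, Cusp

**AMS(MOS) subject classifications.** 58E05, 35J20, 65J15, 58K35

**Abbreviated title.** Stalling of the Min-Orthogonal Algorithm

## 1 Introduction

Let $J$ be a smooth functional on a Hilbert space $H$, with gradient $J'$. Let $L$ be a finite-dimensional subspace, the *support*. Write $S_{L^\perp}$ for the unit sphere of $L^\perp$, and for $v\in S_{L^\perp}$ put
$$\{L,v\}=L+\mathbb Rv,\qquad P(v)=\{u\in\{L,v\}:J'(u)\perp\{L,v\}\}.$$
The elements of $P(v)$ are the *$L$-$\perp$ points*. Such a point is a *peak* if it is a local maximum of $J$ on $\{L,v\}$. It is *nondegenerate* if the Hessian of this restriction is invertible there.

The local minimax method of Li and Zhou [8, 9] grew out of the mountain pass algorithm [1]. It takes $L$ to be the span of known solutions, selects a peak $p(v)$, and applies steepest descent to $J(p(v))$. Zhou's min-orthogonal method [15] allows any $L$-$\perp$ point outside $L$. The basic convergence result is the following.

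**THEOREM 1.1.** ([9]; see [4, Proposition 2.2]) *Let $J$ satisfy the Palais–Smale condition, and let $p$ be a continuous peak selection with $J\circ p$ bounded below. If the iterates stay a positive distance from $L$, then they have an accumulation point, and every accumulation point is critical.*

Extensions appear in [3, 4, 7, 11]. All convergence theorems known to us assume that the selection is continuous in some sense. For superlinear elliptic equations this has been verified when $L=\{0\}$ [15, Example 3.1] and when $L$ is the negative spectral subspace of the linear part [3, 13]. Neither kind of support contains a nontrivial solution.

For general $L$, it is shown in [15] that the graph of $P$ is closed and that a smooth selection exists near each nondegenerate point. It is also argued there that the descent can come to rest only at a critical point. Two questions remain.

(1) For an actual elliptic equation, with a support spanned by solutions, can the algorithm come to rest elsewhere?

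(2) What is the best guarantee that holds without continuity?

We answer both for
$$-\Delta u+Vu=b\,u^3\ \text{ in }\Omega,\qquad u\in H=H_0^1(\Omega).\tag{1.1}$$

**Standing assumptions.** $\Omega\subset\mathbb R^N$ is a bounded Lipschitz domain with $N\le3$, and $0\le V\in L^\infty(\Omega)$. The weight $b\in C(\bar\Omega)$ is positive almost everywhere and at some point of $\partial\Omega$. The support $L$ has a basis $w_1,\dots,w_n$ of solutions, with $n\ge1$.

This covers the cubic Lane–Emden, Hénon and Schrödinger equations. Integrals are taken with respect to $d\mu=b\,dx$ unless $dx$ is written, and
$$\langle u,v\rangle=\int_\Omega(\nabla u\cdot\nabla v+Vuv)\,dx,\qquad J(u)=\tfrac12\|u\|^2-\tfrac14\int u^4.$$
The Palais–Smale condition holds, and $J(u)=\frac14\|u\|^2\ge0$ at every $L$-$\perp$ point. We measure failure by
$$r(u)=\min\{\|J'(u)\|,\ \mathrm{dis}(u,L)\}.$$
A large value means that the gradient is large and the iteration has not fallen back to the support.

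The answer to (1) is yes, for every such domain and support, once the stepsize parameter $\lambda$ is small (Theorems 4.1 and 4.2). The answer to (2) is that, as $\lambda\to0$, the worst limiting value of $r$ over all initial points and selection rules has exact order $\lambda^{-1/2}$ (Theorems 2.1 and 4.1).

The mechanism is a fold of $P$, at which a peak disappears and the only remaining admissible point has higher energy. Folds, cusps and their jump points are classical in constrained dynamics [14]. The closest negative result we know is that of Levitt and Ortner [6], who show how dimer and gentlest ascent methods can be trapped on finite-dimensional energies. Here the energy and the support are prescribed. We must find a fold for these data, show that the descent runs into it, and keep the estimates uniform as the residual grows.

## 2 A Residual Bound without Continuity

Fix $\alpha>0$ and put $P_\alpha(v)=\{u\in P(v):\langle u,v\rangle\ge\alpha\}$. Since $J$ is even, this is the usual condition $\mathrm{dis}(u,L)\ge\alpha$ together with a choice of sign.

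**DEFINITION 2.1.** *An* inner solver *is a rule that, given $v$, returns some $u\in P(v)$ with $\langle u,v\rangle\ge0$, and returns a point of $P_\alpha(v)$ whenever that set is nonempty. It may depend on the whole history of the computation. It is* warm-started *if, whenever $P_\alpha(v)\ne\emptyset$, it returns a point of that set nearest to the current iterate.*

The following is the algorithm of [15] with tolerance zero. If the solver returns peaks, it is the algorithm of [9].

**The Local Min-Orthogonal Algorithm**

**Step 1:** Choose $\lambda>0$, $v^1\in S_{L^\perp}$ and $u^1\in P_\alpha(v^1)$. Set $j=1$.

**Step 2:** Put $t_j=\langle u^j,v^j\rangle$, $d^j=-J'(u^j)$ and $v^j(s)=(v^j+sd^j)/\|v^j+sd^j\|$. Stop if $d^j=0$.

**Step 3:** Try the steps $s=\lambda2^{-m}$, with $m\in\mathbb N$ and $2^m>\|d^j\|$, in decreasing order. Accept the first for which the point $\tilde u$ returned at $v^j(s)$ satisfies
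$$J(\tilde u)-J(u^j)\le-\tfrac12t_j\|d^j\|\,\|v^j(s)-v^j\|.$$
Stop if there is none.

**Step 4:** Set $v^{j+1}=v^j(s)$ and $u^{j+1}=\tilde u$. Increase $j$ by one and return to Step 2.

We call $\{u^j\}$ a *run*. A finite run is said to converge to its last iterate.

Define $G:L^{4/3}(\mu)\to H$ by $\langle Gf,y\rangle=\int fy$. This operator is compact and injective, and $J'(u)=u-Gu^3$. For $U\ne0$ put
$$\tau(U)=\Big(\frac{\|U\|^2}{\int U^4}\Big)^{1/2},\qquad F(U)=\max_{s}J(sU)=J(\tau U)=\frac{\|U\|^4}{4\int U^4}.$$
Then
$$F'(U)=\tau J'(\tau U)=\tau^2U-\tau^4GU^3.\tag{2.1}$$
Let $\Pi$ be the orthogonal projection onto $L$. Since $\langle y,w_i\rangle=\int w_i^3y$, there is a constant $\Lambda$ with
$$\|\Pi y\|^4\le\Lambda\int y^4\qquad\forall y\in H.\tag{2.2}$$

**LEMMA 2.1.** *There is $K\ge8$, depending only on $\Lambda$, with the following property. Let $u\in P(v)$, $t=\langle u,v\rangle>0$, $d=-J'(u)$, $s>0$ and $\sigma=ts\|d\|^2$. If $K\le\sigma\le r(u)$, then*
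$$J\le J(u)-\sigma/2\quad\text{on }L+\mathbb R(v+sd).$$

**Proof.** Put $E=\|u\|^2=\int u^4=4J(u)$. Then $E\ge t^2\ge K\sigma\ge K^2$. If $\|\Pi u\|>t$, then (2.2) gives $t^2<\|\Pi u\|^2\le2\Lambda$. So for large $K$ we have $\|\Pi u\|\le t$.

Since $J\le F$ and $F$ is continuous and homogeneous of degree zero, it suffices to prove $4F(u+\eta)\le E-2\sigma$ when $u+\eta\in L+\mathbb R(v+sd)$ and $\eta\perp u$. Write
$$\eta=(\theta-1)tv+\theta ts\,d+\Pi\eta,\qquad \ell=\|\Pi\eta\|.$$
The condition $\eta\perp u$ gives $|\theta-1|t\le\ell$. Also $\|ts\,d\|=\sigma/\|d\|\le1$. Hence
$$\|\eta\|^2\le4\ell^2+2,\qquad \int u^3\eta=\langle u+d,\eta\rangle=\theta\sigma\ge\sigma-\ell.$$
The pointwise inequality $(u+\eta)^4\ge u^4+4u^3\eta+\eta^4/3$ and (2.2) give
$$\int(u+\eta)^4\ge E+4\sigma-4\ell+\frac{\ell^4}{3\Lambda}.$$
Using $E\ge8\sigma$ and $E\ge K^2$, we obtain
$$(E-2\sigma)\int(u+\eta)^4\ge E^2+E\Big(K-4\ell+\frac{\ell^4}{6\Lambda}\Big),$$
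$$\|u+\eta\|^4\le E^2+E\Big(8\ell^2+4+\frac{(4\ell^2+2)^2}{K^2}\Big).$$
For large $K$, the first bracket exceeds the second for all $\ell\ge0$. ∎

**THEOREM 2.1.** *Under the standing assumptions, for every $\lambda>0$ and every inner solver, all but at most $3J(u^1)/K$ iterates of a run satisfy*
$$r(u^j)<2K\max\{1,\lambda^{-1/2}\}.\tag{2.3}$$
*The last iterate of a finite run also satisfies (2.3).*

**Proof.** Suppose that (2.3) fails at $u^j$, and drop the index. The first trial step is at least $\lambda/(2\|d\|)$, so it has $\sigma\ge\lambda t\|d\|/2\ge K$. Some trial step therefore has $K\le\sigma<2K\le r(u)$. For this step $s\|d\|\le1$, and so
$$s\|d\|/\sqrt2\le\|v(s)-v\|\le s\|d\|.$$
By Lemma 2.1 it passes the test in Step 3, whichever point is returned.

The accepted step is at least as long, and $\|v(s)-v\|$ increases with $s$. Thus the energy falls by at least $K/(2\sqrt2)>K/3$. Since the energy is nonnegative and never increases, the theorem follows. ∎

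## 3 A Cusp of the $L$-$\perp$ Mapping

By (2.1), for $0\ne y\in L^\perp$ the points $u\in P(y/\|y\|)$ with $\langle u,y\rangle>0$ are exactly
$$u=\tau(U)U,\qquad U\in y+L,\quad F'(U)\perp L.\tag{3.1}$$
We shall take $y=z_k+\phi$. The function $z_k$ is a large bump near the boundary. It forces $\tau\approx1$ and interacts little with $L$, so (3.1) becomes approximately the problem of finding critical points of $J$ on $\phi+L$. We first produce a cusp for that problem.

**LEMMA 3.1.** *There are $\phi_0\in L^\perp$ and $e\in L$, with $\int e^4=1$, such that*

(a) *$\int\phi_0w^3=\int\phi_0^3w=0$ for all $w\in L$;*

(b) *$\|w\|^2\le3\int\phi_0^2w^2$ on $L$, with equality exactly on $\mathbb Re$;*

(c) *$D:=-3\langle G(\phi_0^2e),G\phi_0^3\rangle>0$.*

**Proof.** By elliptic regularity, $L$ and the finite-dimensional space $L^{(3)}=\mathrm{span}\{w^3:w\in L\}$ consist of functions continuous in $\Omega$.

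Choose $n-1$ points $x_i$ whose evaluation functionals are independent on $L$. The form $\sum w(x_i)^2$ has a simple least eigenvalue on $L$. By approximation, so does $\int c_1w^2$ for some positive, bounded, continuous $c_1$.

Let $S$ be a measurable set such that both $S$ and its complement have positive measure in every ball. For small $\epsilon>0$, put $c=c_1+\epsilon1_S$. The form $\int cw^2$ still has a simple least eigenvalue, with a unit eigenvector $e_0$. On no ball does $c$ agree almost everywhere with a continuous function. Therefore
$$cw\notin L^{(3)}\qquad\forall w\in L\setminus\{0\}.\tag{3.2}$$
As $L\subset G(L^{(3)})$ and $G$ is injective, $G(ce_0)\notin L$. Hence there is $h\in L^\infty$ with
$$\int chw=0\quad\forall w\in L,\qquad\int ch\,G(ce_0)=1.$$

Let $q_-(x)<0<q_+(x)$ be the roots of $q^2=h(x)q+c(x)$. A function $\phi$ that takes one of these two values at each point satisfies
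$$\phi^2=h\phi+c,\qquad\phi^3=(h^2+c)\phi+ch.\tag{3.3}$$
We use Lyapunov's theorem [10] in this form: given a measurable $0\le\theta\le1$ and finitely many $f_l\in L^1(\mu)$, some measurable set $S'$ satisfies $\int_{S'}f_l=\int\theta f_l$ for all $l$. Taking $\theta=-q_-/(q_+-q_-)$, we can make $\phi=q_-+(q_+-q_-)1_{S'}$ annihilate any prescribed finite-dimensional subspace of $L^1(\mu)$.

Choose such a function $\phi_i$ annihilating $L^{(3)}$, $(h^2+c)L$ and the first $i$ terms of a dense sequence in $L^1(\mu)$. By (3.3), each $\phi_i$ satisfies (a). Moreover $\phi_i,\phi_i^2,\phi_i^3$ converge weak* to $0,c,ch$.

For large $i$, the form $\int\phi_i^2w^2$ therefore has a simple positive least eigenvalue, with eigenvector $e_i\to e_0$. Compactness of $G$ gives $\langle G(\phi_i^2e_i),G\phi_i^3\rangle\to1$. Also (3.2) holds with $\phi_i^2$ in place of $c$ for large $i$, since otherwise we could pass to a limit with $\|w\|=1$. Fix such an $i$.

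It remains to move $\phi_i$ into $H$. Let $X\subset L^4(\mu)$ be the annihilator of $L^{(3)}$. It is closed and has finite codimension, so $X\cap H$ is dense in $X$. Consider the map
$$X\to L^*,\qquad\phi\mapsto\Big(w\mapsto\int\phi^3w\Big).$$
It vanishes at $\phi_i$, and its derivative there is onto by (3.2) for $\phi_i^2$. The derivative is thus invertible on some $n$-dimensional subspace of $X\cap H$.

Approximate $\phi_i$ from $X\cap H$, and correct within that subspace by the implicit function theorem. This gives $\phi_0\in H$ satisfying (a), arbitrarily close to $\phi_i$ in $L^4(\mu)$. Simplicity of the eigenvalue and nonvanishing of the inner product persist. Also $\langle\phi_0,w_l\rangle=\int\phi_0w_l^3=0$. Scale $\phi_0$ to obtain (b), normalize $e$, and choose its sign to obtain (c). ∎

For $w\in L$ we now have
$$J(\phi_0+w)=J(\phi_0)+\tfrac12\Big(\|w\|^2-3\int\phi_0^2w^2\Big)-\tfrac14\int w^4.\tag{3.4}$$
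The radial derivative is negative for $w\neq0$, so $w=0$ is the only critical point. Put
$$\psi=G\phi_0^3\in L^\perp,\qquad Y=L+\mathbb R\phi_0+\mathbb R\psi.$$
Below, $\asymp$ denotes equality up to positive factors bounded above and below independently of $k$.

**LEMMA 3.2.** *For large integers $k$ there are $z_k\in L^\perp$ such that, with $\rho_k=\|z_k\|$,*
$$\int z_k^4=\rho_k^2,\qquad\rho_k\asymp2^{k(4-N)/2},\qquad F'(z_k)\perp Y,\qquad\|F'(z_k)\|\asymp\rho_k,$$
*and the following hold.*

(a) *Let $J_k(y)=F(z_k+y)-F(z_k)-\langle F'(z_k),y\rangle$. On each bounded subset of $H$, each derivative of $J_k$ is bounded uniformly for large $k$. Moreover $J_k\to J$ in $C^\infty_{\rm loc}(Y)$.*

(b) *For large $k$ and all $(y,e')$ in a fixed neighborhood of $(\phi_0,e)$ in $Y\times L$,*
$$-\langle F''(z_k+y)e',F'(z_k+y)\rangle\ge D/2.$$

(c) *Suppose that, along a subsequence, $\phi_k\to\phi_0$ in $L^\perp$, $y_k=z_k+\phi_k$, and $\tau_ky_k+\ell_k\in P_\alpha(y_k/\|y_k\|)$ with $\ell_k\in L$. Then $\tau_k\to1$ and $\ell_k\to0$.*

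**Proof.** Take $\bar x\in\partial\Omega$ with $b(\bar x)>0$. By the cone condition, there are balls $\Omega_k\subset\Omega$ of radius $\delta=2^{-k}$ whose centers satisfy $|x_k-\bar x|\le C\delta$. Consider the conditions
$$\langle z,y\rangle=\int z^3y=\int zy^3=\langle Gz^3,G(z^2y)\rangle=\langle Gz^3,Gy^3\rangle=0\qquad\forall y\in Y.\tag{3.5}$$
They amount to a fixed finite number of scalar equations, each odd and homogeneous in $z$.

Fix a space of smooth functions compactly supported in the unit ball, of finite dimension larger than this number. By the Borsuk–Ulam theorem, its unit sphere contains $\zeta_k$ such that $z_k=M_k\zeta_k((x-x_k)/\delta)$ satisfies (3.5). Choose $M_k>0$ so that $\|z_k\|^2=\int z_k^4$. Then $M_k\asymp\delta^{-1}$ and $\rho_k^2\asymp\delta^{N-4}$. We write $z,\rho$ for $z_k,\rho_k$. By (3.5), $F'(z)=z-Gz^3\perp Y$.

Put $|y|_k^2=\int_{\Omega_k}(|\nabla y|^2+\delta^{-2}y^2)\,dx$. Hardy's inequality on Lipschitz domains [12],
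$$\int_\Omega\frac{y^2}{\mathrm{dis}(x,\partial\Omega)^2}\,dx\le C\|y\|^2,$$
shows that $|y|_k\le C\|y\|$ and that $|y|_k\to0$ for each fixed $y\in H$. The bound $|z|\le C/\delta$ and the scaled Sobolev inequality give
$$\int z^2y^2\le C|y|_k^2,\qquad\Big(\int_{\Omega_k}y^4\Big)^{1/2}\le C\rho^{-1}|y|_k^2.$$
By the Cauchy–Schwarz inequality,
$$\|Gz^3\|\le C\rho,\qquad\|G(z^2y)\|\le C|y|_k,\qquad\|G(zy^2)\|\le C\rho^{-1}|y|_k^2.\tag{3.6}$$

In particular $\|F'(z)\|\le C\rho$. For the reverse bound, test with $\eta=(x-x_k)\cdot\nabla z$, which has $\|\eta\|\le C\rho$. Dropping $V$ and replacing $b$ by $b(\bar x)$ costs $o(\rho^2)$. Integration by parts then gives $\langle F'(z),\eta\rangle=(1-N/4+o(1))\rho^2$.

(a) Write
$$F(z+y)=\frac{\rho^2}{4}\,\frac{(1+\rho^{-1}l_1+\rho^{-2}p_1)^2}{1+\rho^{-1}l_2+\rho^{-2}p_2},$$
where
$$l_1=\frac2\rho\langle z,y\rangle,\quad l_2=\frac4\rho\int z^3y,\quad p_1=\|y\|^2,\quad p_2=\int(6z^2y^2+4zy^3+y^4).$$
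By (3.6), these polynomials are uniformly bounded on bounded subsets of $H$, and hence so are their derivatives. Subtracting $\frac14\rho^2+\frac14\rho(2l_1-l_2)$ leaves $J_k$. It is a polynomial in $\rho^{-1},l_1,l_2,p_1,p_2$ divided by $1+\rho^{-1}l_2+\rho^{-2}p_2$. This gives the bounds.

On $Y$ we have $l_1=l_2=0$ and $p_2\to\int y^4$. Hence $J_k\to\frac12\|y\|^2-\frac14\int y^4$ there.

(b) By (2.1),
$$\|F'(U)\|^2=\tau^8\|GU^3\|^2-\tau^4\|U\|^2.$$
Take $U=z+y$ with $y\in Y$. Put $\nu(y)=\|y\|^2-\int y^4$ and $\gamma_k=\|Gz^3\|^2/\rho^2$; the numbers $\gamma_k$ are bounded. By (3.5) and (3.6), with errors measured in $C^\infty_{\rm loc}(Y)$,
$$\|U\|^2=\rho^2+\|y\|^2,\quad\tau^2=1+\frac{\nu(y)+o(1)}{\rho^2},\quad\|GU^3\|^2=\gamma_k\rho^2+\|Gy^3\|^2+o(1).$$
Therefore
$$\|F'(z+y)\|^2=(\gamma_k-1)\rho^2+\|Gy^3\|^2-\|y\|^2+(4\gamma_k-2)\nu(y)+o(1).$$
At $\phi_0$, in the direction $e$, the derivatives of $\|y\|^2$ and $\nu$ vanish, while that of $\|Gy^3\|^2$ is $-2D$. The derivative of the left side in a direction $e'$ is $2\langle F''(z+y)e',F'(z+y)\rangle$. This proves (b).

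(c) Both $\|y_k\|^2$ and $\int y_k^4$ equal $\rho^2(1+o(1))$. By (3.5) and (3.6),
$$\int y_k^iw^{4-i}\to\int\phi_0^iw^{4-i}\qquad(i=1,2,3)$$
as polynomials on $L$. Testing the orthogonality condition with $\ell_k$ gives $\|\ell_k\|\le C(1+\tau_k)$. Testing it with $y_k$ then gives
$$\tau_k\|y_k\|^2-\tau_k^3\int y_k^4=O((1+\tau_k)^3).$$
Thus $\tau_k$ is bounded. Dividing by $\tau_k\rho^2\ge\alpha\rho/2$ shows that $\tau_k\to1$. Every limit point of $\ell_k$ is then a critical point of (3.4), so it is $0$. ∎

We next reduce (3.1) to one scalar equation. Write $v_\phi=(z_k+\phi)/\|z_k+\phi\|$. Primes on $g$ denote derivatives in $\xi$.

**LEMMA 3.3.** *There are an open ball $\mathcal N\subset L^\perp$ about $\phi_0$ and an interval $I=[-\xi_0,\xi_0]$ with the following property. For all large $k$ there are smooth maps $W:I\times\mathcal N\to L$ and $g:I\times\mathcal N\to\mathbb R$, with derivatives bounded uniformly in $k$, such that (a)–(d) hold. Here $U=z_k+\phi+W(\xi,\phi)$ and $u=\tau(U)U$.*

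(a) *The map $\xi\mapsto u$ is a bijection from the zeros of $g'(\cdot,\phi)$ onto $P_\alpha(v_\phi)$. A zero with $g''\ne0$ gives a nondegenerate point, which is a peak exactly when $g''<0$. Moreover*
$$J(u)=F(z_k)+\langle F'(z_k),\phi\rangle+g(\xi,\phi),\qquad r(u)\asymp\|F'(U)\|\asymp\rho_k.\tag{3.7}$$

(b) *We have $-7\le g''''\le-5$. At the ends of $I$, the functions $g',g'',g'''$ have the signs of the corresponding derivatives of $-\xi^4$.*

(c) *If $\phi\in\mathcal N\cap Y$ and $g'(\xi,\phi)=0$, then $\langle\nabla_\phi g'(\xi,\phi),-F'(U)\rangle\ge D/2$.*

(d) *Let $\xi_*(\phi)$ be the zero of $g'''$, and put $A(\phi)=g''(\xi_*,\phi)$ and $B(\phi)=g'(\xi_*,\phi)$. For some $a\in(0,1)$ independent of $k$, the map $(A,B)$ has a continuous right inverse on $[-a,a]^2$. Its values lie in $Y$ and in the ball concentric with $\mathcal N$ of half the radius.*

**Proof.** Let $L'$ be the orthogonal complement of $e$ in $L$. By (3.4), the Hessian of $J$ at $\phi_0$ is negative definite on $L'$. By Lemma 3.2(a), the implicit function theorem applies on a neighborhood independent of $k$. It gives a unique small critical point $W(\xi,\phi)$ of $J_k(\phi+\cdot)$ on $\xi e+L'$, and this point is a nondegenerate maximum.

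Put $g=J_k(\phi+W)$. For $\phi\in Y$, the maps $W,g$ converge smoothly to maps $W_\infty,g_\infty$ defined in the same way from $J$. By (3.4),
$$W_\infty(\xi,\phi_0)=\xi e+O(\xi^3),\qquad g_\infty(\xi,\phi_0)=J(\phi_0)-\tfrac14\xi^4+O(\xi^6).$$
Choose first $I$ small, then $\mathcal N$ small, then $k$ large. This gives (b).

For $d\in L^\perp$ we have $\langle\nabla_\phi g,d\rangle=\langle J_k'(\phi+W),d\rangle$. Differentiating in $\xi$,
$$\langle\nabla_\phi g',d\rangle=\langle F''(U)\partial_\xi W,d\rangle.$$
At a zero of $g'$ we may take $d=-F'(U)$, so (c) follows from Lemma 3.2(b).

Uniformly on $I\times\mathcal N$ we have $\tau(U)\to1$ and $F'(U)=F'(z_k)+O(1)$. Together with the definition of $J_k$, this gives (3.7). By (3.1), each zero of $g'$ then gives a point of $P_\alpha(v_\phi)$. After shrinking $\mathcal N$ and increasing $k$, Lemma 3.2(c) shows that there are no others. Both the radial variable and the variable in $L'$ were eliminated at nondegenerate maxima, so the remaining sign of the Hessian is that of $g''$. This proves (a).

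For (d), consider $g_\infty$ on the plane $\phi=(1-s_1)\phi_0+s_2\psi$. When $s_2=0$ it is even in $\xi$, with $B=0$ and $A=(2s_1-s_1^2)\|e\|^2$. At the origin,
$$\partial B/\partial s_2=\langle J''(\phi_0)e,\psi\rangle=D.$$
So $(s_1,s_2)\mapsto(A,B)$ vanishes at the origin and has invertible derivative there. Smooth convergence and the inverse function theorem give (d). ∎

By (a) and (b), $P_\alpha(v_\phi)$ is nonempty for every $\phi\in\mathcal N$. Also $\int v_\phi^4\to0$, so $\langle J''(w_i)v_\phi,v_\phi\rangle\to1$ as $k\to\infty$. Thus for large $k$ each $v_\phi$ is an ascent direction at every $w_i$, as [15] requires of an initial direction.

## 4 Stalling of the Algorithm

When $A(\phi)>0$, the function $g''$ has exactly two zeros $\xi_-<\xi_*<\xi_+$. Thus $g'$ decreases up to $\xi_-$, increases up to $\xi_+$, and decreases afterwards. Call a zero of $g'$, and its point $u$, *low* if $\xi<\xi_+$, and *high* otherwise.

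For a run with $v^1=v_{\phi^1}$ and accepted steps $s_j$, define
$$\phi^{j+1}=\phi^j+\|z_k+\phi^j\|\,s_jd^j.$$
Then $v^j=v_{\phi^j}$. If $\phi^j\in\mathcal N$, then $\|\phi^{j+1}-\phi^j\|\le2\lambda\rho_k$.

**LEMMA 4.1.** *Let $\mathcal B\subset\mathcal N$ be a closed ball, with center $\bar\phi$ and radius $R\ge4\lambda\rho_k$, on which $A>0$. Let $\Theta$ be $C^1$ near $\mathcal B$ and let $\kappa>0$. Suppose that every low point $u$ over any $\phi\in\mathcal B$ satisfies*
$$\Theta(\phi)\le0,\qquad\langle\Theta'(\tilde\phi),-J'(u)\rangle\ge\kappa\|J'(u)\|\quad\forall\tilde\phi\in\mathcal B.\tag{4.1}$$
*Consider a run with $\|\phi^1-\bar\phi\|\le R/4$ and $|\Theta(\phi^1)|\le\kappa R/4$. If $u^1,\dots,u^j$ are low and the run continues, then $\phi^{j+1}\in\mathcal B$ and $\Theta(\phi^{j+1})>\Theta(\phi^j)$. If all iterates are low, the run converges.*

**Proof.** Assume inductively that $\phi^1,\dots,\phi^j\in\mathcal B$. Integrating (4.1) along the steps gives
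$$\kappa\sum_{i<j}\|\phi^{i+1}-\phi^i\|\le\Theta(\phi^j)-\Theta(\phi^1)\le\kappa R/4.$$
So $\|\phi^j-\bar\phi\|\le R/2$. The next step has length at most $R/2$. It therefore stays in $\mathcal B$, and it increases $\Theta$ by (4.1).

If all iterates are low, the same bound shows that $\phi^j$ converges to some $\phi^\infty$. The corresponding zeros $\xi^j$ can accumulate only at zeros of $g'(\cdot,\phi^\infty)$ with $\xi\le\xi_+$. There are at most two of these, and $g$ is strictly monotone between them. Since $J(u^j)$ converges, (3.7) allows only one accumulation point. ∎

**THEOREM 4.1.** *Under the standing assumptions, there are $c,\lambda_0>0$ such that for every $0<\lambda\le\lambda_0$ there is a nonempty open set $O_\lambda\subset S_{L^\perp}$ with the following properties.*

(a) *For $v\in O_\lambda$, the set $P_\alpha(v)$ consists of three nondegenerate points. Two of them are peaks, with different energies.*

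(b) *For every inner solver, a run with parameter $\lambda$ that starts at the lower of these peaks converges, and*
$$r(u^j)\ge c\lambda^{-1/2}\qquad\text{for all }j.$$

*In particular, the limit is not a critical point, and the order $\lambda^{-1/2}$ in Theorem 2.1 is sharp as $\lambda\to0$.*

**Proof.** We locate a fold, compare energies near it, and verify (4.1). Constants are independent of $k$, and $o(1)$ refers to $k\to\infty$.

*The fold.* On $\{A>0\}$ put $\Theta(\phi)=g'(\xi_-(\phi),\phi)$. Low points exist only where $\Theta\le0$. When $A=a$, Lemma 3.3(b) gives
$$\sqrt{2a/7}\le|\xi_\pm-\xi_*|\le\sqrt{2a/5},\qquad B-a^{3/2}<\Theta<B.$$
Keep $A=a$ and let $B$ run from $0$ to $a^{3/2}$, using Lemma 3.3(d). This gives $\bar\phi\in Y$ with $A(\bar\phi)=a$ and $\Theta(\bar\phi)=0$. Put $\bar\xi=\xi_-(\bar\phi)$ and $\bar U=z_k+\bar\phi+W(\bar\xi,\bar\phi)$.

At $\bar\phi$, concavity of $g''$ gives
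$$g'(\xi)\ge\tfrac12\sqrt a\,(\xi-\bar\xi)^2\quad(\xi\le\xi_*),\qquad g'(\xi)\ge a^{3/2}/7\quad(\xi_*\le\xi\le\xi_+).\tag{4.2}$$
In particular, $g(\xi_+)-g(\bar\xi)\ge a^2/14$.

*The energy gap.* Let $\mathcal B$ have center $\bar\phi$ and radius $R=c_0/\rho_k$, where $c_0\in(0,1)$ will be fixed. Since $R\to0$, (4.2) and the uniform derivative bounds imply the following for large $k$, uniformly on $\mathcal B$:

- every low zero is $\bar\xi+o(1)$;
- $g'(\xi_+)>0$, so there is exactly one high zero, and $g$ is larger there than at $\xi_+$.

The linear term in (3.7) varies by at most $Cc_0$ on $\mathcal B$. Hence, for small $c_0$ and large $k$,
$$\text{every high point over }\mathcal B\text{ has larger energy than every low point over }\mathcal B.\tag{4.3}$$

*The direction of descent.* Since $g''(\bar\xi,\bar\phi)=0$, Lemma 3.3(c) gives
$$\langle\Theta'(\bar\phi),-F'(\bar U)\rangle\ge D/2.$$
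On $\mathcal B$, the number $g'''(\xi_-)$ is bounded away from zero. So $\Theta'$ and $\Theta''$ are bounded there, uniformly in $k$.

For a low point over $\mathcal B$ we have $\|U-\bar U\|=o(1)$. Lemma 3.2(a) then gives $\|F'(U)-F'(\bar U)\|=o(1)$. Consequently, for all $\tilde\phi\in\mathcal B$,
$$\langle\Theta'(\tilde\phi),-F'(U)\rangle\ge D/2-CR\rho_k-o(1)\ge D/4,$$
once $c_0$ is small and $k$ is large. Fix $c_0$ so that this and (4.3) both hold. By (2.1) and (3.7), condition (4.1) holds with $\kappa\asymp1/\rho_k$.

*Conclusion.* Given a small $\lambda$, take the largest $k$ with $4\lambda\rho_k^2\le c_0$. Then $R\ge4\lambda\rho_k$. Since $\rho_{k+1}\asymp\rho_k$, we also have $\rho_k\asymp\lambda^{-1/2}$. Put
$$O_\lambda=\{v_\phi:\ \|\phi-\bar\phi\|<R/4,\ -\kappa R/4<\Theta(\phi)<0\}.$$
This set is open because radial projection is an open map. It is nonempty because $\Theta'(\bar\phi)\ne0$.

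For these $\phi$ we have $g'(\xi_-)<0<g'(\xi_+)$. So $g'$ has three simple zeros, and the outer two give peaks. By (4.3), the left peak has the smaller energy. This proves (a).

A run never increases the energy. By Lemma 4.1, (4.3) and induction, a run from the left peak stays over $\mathcal B$ and consists of low points. It therefore converges, and (3.7) gives $r(u^j)\asymp\lambda^{-1/2}$. ∎

One might attribute this failure to a poor choice of the first peak. The next theorem shows that it also occurs when there is no choice.

**THEOREM 4.2.** *Under the standing assumptions, for every $M>0$ there are $\lambda_1>0$ and a nonempty open set $O\subset S_{L^\perp}$ with the following properties.*

(a) *For $v\in O$, the set $P_\alpha(v)$ is a single point, which is a nondegenerate global maximum of $J$ on $\{L,v\}$.*

(b) *With a warm-started solver and any $\lambda\le\lambda_1$, every run with $v^1\in O$ converges, and $r(u^j)\ge M$ for all $j$.*

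**Proof.** Fix $k$ so large that (3.7) implies $r\ge M$. Let $\phi_c$ be the point with $A=B=0$ given by Lemma 3.3(d). There $g'$ has the single zero $\xi_*$, with point $u_c$. All points over $\phi$ tend to $u_c$ as $\phi\to\phi_c$.

Since $A(\phi_c)=0$, Lemma 3.3(c) gives $\langle B'(\phi_c),-J'(u_c)\rangle>0$. So there are $\kappa>0$ and a neighborhood of $\phi_c$ such that
$$\langle B'(\tilde\phi),-J'(u)\rangle\ge\kappa\|J'(u)\|$$
for all $\phi,\tilde\phi$ in that neighborhood and all $u\in P_\alpha(v_\phi)$.

Put $\omega=-g''''(\xi_*,\phi_c)/6$. For small $\epsilon>0$, let $\bar\phi$ be the point with $A=\omega\epsilon^2$ and $B=-\omega\epsilon^3$ given by Lemma 3.3(d). Let $\mathcal B$ have center $\bar\phi$ and radius $R=12\omega\epsilon^3/\kappa$. This ball shrinks to $\phi_c$ as $\epsilon\to0$.

On $\mathcal B$ we have $A=\omega\epsilon^2+O(\epsilon^3)$, and $\beta=B/(\omega\epsilon^3)$ is bounded. By Taylor's formula,
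$$\frac{g(\xi_*+\epsilon X,\phi)-g(\xi_*,\phi)}{\omega\epsilon^4}=\beta X+\frac{X^2}2-\frac{X^4}4+O(\epsilon)\tag{4.4}$$
in $C^3$ on bounded sets of $X$, uniformly on $\mathcal B$. By Lemma 3.3(b), all zeros of $g'$ have bounded $X$.

The critical values of $X-X^3$ are $\pm2/(3\sqrt3)$, and $1/3<2/(3\sqrt3)<1/2$. Hence we can fix $\epsilon$ so small that the following hold on $\mathcal B$.

(i) If $\beta<-1/2$, there is exactly one zero. It is low and has $g''<0$.

(ii) If $\beta\le1/3$, the leftmost zero is uniformly simple and uniformly separated from the others.

(iii) Low zeros exist only when $\beta<1$.

(iv) If $\beta\ge1/4$, the high zero maximizes $g$, and its value exceeds that of any low zero by at least $\omega\epsilon^4/5$.

For (iv), note that the polynomial in (4.4) is at most $1/4$ for $X\le0$, has derivative at least $1/4$ on $[0,1]$, and is at least $1/2$ at $X=1$.

By (iii), condition (4.1) holds with $\Theta=B-\omega\epsilon^3$. Put
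$$O=\{v_\phi:\ \|\phi-\bar\phi\|<R/4,\ -2<\beta(\phi)<-1/2\}.$$
For these $\phi$ we have $|\Theta(\phi)|\le\kappa R/4$. By (i), $P_\alpha(v_\phi)$ is a single nondegenerate peak. A global maximizer $u$ on $\{L,v_\phi\}$ has $\|u\|^2=4J(u)\ge\rho_k^2/2$. By (2.2), its distance from $L$ exceeds $\alpha$ if $k$ was chosen large. It therefore equals this peak up to sign, which proves (a).

For (b), take $\lambda\le R/(4\rho_k)$. We show by induction that $u^j$ is low, and that it comes from the leftmost zero whenever $\beta(\phi^j)\le1/4$. By Lemma 4.1, the next step stays in $\mathcal B$ and increases $\beta$. Its length is $O(\lambda)$, since $k$ and $\epsilon$ are now fixed.

If $\beta(\phi^j)\le1/4$, then $\beta\le1/3$ along the step when $\lambda$ is small. By (ii), the leftmost point moves by $O(\lambda)$, while the other points stay a fixed distance away. The warm-started solver therefore returns the leftmost point.

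If $\beta(\phi^j)>1/4$, then (iv) and (3.7) show that the high point over $\phi^{j+1}$ has energy at least
$$J(u^j)+\omega\epsilon^4/5-O(\lambda).$$
For small $\lambda$ it cannot be accepted, so $u^{j+1}$ is low.

Thus all iterates are low, and Lemma 4.1 completes the proof. ∎

Both theorems require small steps. On some domains, no choice of $\lambda$ avoids failure.

**EXAMPLE 4.1.** Let $N=2$ or $3$, let $V=b=1$, and let $\Omega$ be the ball of radius $T$ about the origin. By [2, 5], there is a unique positive solution $w_T$, and it is radial. It minimizes $F$, so every sign-changing solution has energy at least $2J(w_T)$. Take $L=\mathbb Rw_T$.

Let $Z$ be the unique positive radial $H^1$ solution on $\mathbb R^N$ [5]. As $T\to\infty$, the functions $w_T$ form a minimizing family for $F$ on $\mathbb R^N$. Compactness of the radial embedding in $L^4$ gives $w_T\to Z$ in $H^1$.

Let $Z_1$ be a distant translate of $Z$, so that $F(Z+Z_1)>J(Z)$. Put $\gamma=\langle Z,Z_1\rangle/\|Z\|^2\in(0,1)$. The equation gives $\int Z^3Z_1=\int ZZ_1^3=\gamma\|Z\|^2$. For $s,t\ge0$ with $s^2+t^2=1$, it follows that
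$$F(sZ+tZ_1)\le J(Z)\,\frac{(1+2\gamma st)^2}{1-2s^2t^2+4\gamma st}<2J(Z).$$

Now take $T$ large and $y\in H$ close to $Z_1$. The maximum of $J$ on the cone $\{sw_T+ty:s,t\ge0\}$ is less than $2J(w_T)$ and is attained in the interior of the cone. A maximizer is thus a peak outside $L$ whose energy lies below that of every solution outside $L$. The corresponding directions form an open set. For $\alpha$ small enough to admit these peaks, no run starting from one of them accumulates at a new solution, whatever $\lambda$ and the inner solver may be.

**Remark 4.1.** Theorems 4.1 and 4.2 use only two features of Step 3: the bound $s_j\|d^j\|\le\lambda$ and the monotonicity of the energy. They therefore hold for any other steepest descent line search with these features. They do not contradict Theorem 1.1. They show that, for (1.1), its continuity hypothesis cannot be replaced by closedness of the graph of $P$ together with nondegeneracy, or even uniqueness, of the initial point.

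The construction has limits. It uses the polynomial form of the cubic nonlinearity, and its initial directions have high energy and concentrate near the boundary. It gives no lower bound for a solver that returns a global maximum on $\{L,v\}$ at every call, including the first.

## References

[1] Y. S. Choi and P. J. McKenna, A mountain pass method for the numerical solution of semilinear elliptic problems, *Nonlinear Anal.*, 20(1993), 417–437.

[2] B. Gidas, W.-M. Ni and L. Nirenberg, Symmetry and related properties via the maximum principle, *Comm. Math. Phys.*, 68(1979), 209–243.

[3] C. Grumiau and C. Troestler, Convergence of a mountain pass type algorithm for strongly indefinite problems and systems, arXiv:1301.1456.

[4] P. Heid and T. P. Wihler, Adaptive local minimax Galerkin methods for variational problems, arXiv:2002.06915.

[5] M. K. Kwong, Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\mathbb R^n$, *Arch. Rational Mech. Anal.*, 105(1989), 243–266.

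[6] A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, arXiv:1607.08875.

[7] M. Li, B. Ji and J. Zhou, Local min-orthogonal principle and its applications for solving multiple solution problems, *Electron. J. Differential Equations*, Special Issue 02(2023), 175–192.

[8] Y. Li and J. Zhou, A minimax method for finding multiple critical points and its applications to semilinear PDEs, *SIAM J. Sci. Comput.*, 23(2001), 840–865.

[9] Y. Li and J. Zhou, Convergence results of a local minimax method for finding multiple critical points, *SIAM J. Sci. Comput.*, 24(2002), 865–885.

[10] J. Lindenstrauss, A short proof of Liapounoff's convexity theorem, *J. Math. Mech.*, 15(1966), 971–972.

[11] W. Liu, Z. Xie and W. Yi, Normalized Wolfe-Powell-type local minimax method for finding multiple unstable solutions of nonlinear elliptic PDEs, arXiv:2108.05102.

[12] B. Opic and A. Kufner, *Hardy-type Inequalities*, Longman, Harlow, 1990.

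[13] A. Szulkin and T. Weth, Ground state solutions for some indefinite variational problems, *J. Funct. Anal.*, 257(2009), 3802–3822.

[14] F. Takens, Constrained equations; a study of implicit differential equations and their discontinuous solutions, in *Lecture Notes in Math.* 525, Springer, 1976, 143–234.

[15] J. Zhou, A local min-orthogonal method for finding multiple saddle points, *J. Math. Anal. Appl.*, 291(2004), 66–81.
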